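# On the Number of Linear Regions of One-Layer CNNs: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of linear regions is a standard measure of the expressivity of a ReLU network. The main theorem of Xiong et al. (2020) gives a formula for the maximal and the expected number of linear regions of a one-layer ReLU convolutional network (CNN). We show that this theorem is false as stated: for two $2\times2$ filters on a $3\times3$ image the formula gives 256, and the true value is 255. We give a short, self-contained proof of a corrected theorem that holds for every one-layer architecture. The maximum and the expectation both equal the number of linearly independent sets of rows of a generic convolution matrix. The original formula is always an upper bound and has the right leading term. It is exact for one-dimensional convolutions and for layers without weight sharing. For images above an explicit size, we determine exactly when it holds.

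## 1. Introduction

A ReLU network computes a piecewise linear function, and counting its pieces is one way to compare architectures. Pascanu et al. (2013) deduced from the work of Zaslavsky (1975) that a fully-connected layer with $n$ inputs and $d$ neurons has at most $\sum_{i\le n}\binom di$ linear regions, and that this number is attained. Bounds for deep networks were given by Montúfar et al. (2014) and Serra et al. (2018), and expected counts were studied by Hanin and Rolnick (2019).

For convolutional layers, Charisopoulos and Maragos (2018) gave an upper bound. Xiong et al. (2020, Theorem 2) then stated an exact formula for both the maximum and the expectation. Their result continues to be quoted (Su and Liu, 2026), and we know of no earlier correction. There is also a journal paper on piecewise linear activations (Xiong et al., 2024), which we have not consulted. Our comments concern the 2020 paper.

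A convolutional layer is special in two ways: each neuron reads only a window of the input, and different neurons share parameters. The published formula accounts for the windows but not for the sharing. As a result, **the theorem cannot be proved at its stated strength.** We separate the effect of shared biases, which we prove harmless, from that of shared weights, which can remove regions.

**Our Contributions.**

- We give a counterexample to both parts of the published theorem (Example 1).
- We prove a corrected exact count for all one-layer CNNs, including the equality of maximum and expectation (Theorem 1). The proof consists of one short induction and one rescaling identity.
- We prove the published formula when the windows overlap in at most one direction, or when there are few filters. For large images it fails in all other cases (Theorem 2).
- We recover the published asymptotics (Theorem 3), and prove the formula for all layers without sharing (Theorem 4).

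Section 2 fixes notation, Section 3 states the results for CNNs, and Section 4 compares shared and unshared layers. Section 5 lists what remains open. Full proofs are in the Supplementary Material.

## 2. Preliminary

Write $[n]=\{0,\dots,n-1\}$. Let $\mathcal N$ be a one-layer ReLU CNN without padding. It has input dimension $n_1\times n_2\times d_0$, stride $s$, and $d$ filters of dimension $f_1\times f_2\times d_0$. Put $m_l=\lfloor (n_l-f_l)/s\rfloor+1$. The set of positions is $I=[m_1]\times[m_2]$, and the set of neurons is $E=I\times[d]$.

For parameters $\theta=(W,B)$, the neuron $e=(i,j,k)$ has pre-activation

$$
z_e(X;\theta)=\sum_{a,b,c}W^k_{a,b,c}\,X_{a+si,\,b+sj,\,c}+B_k=\langle\alpha_e(W),X\rangle+B_k .
$$

The vectors $\alpha_e(W)$ are the rows of the convolution matrix. The row $\alpha_e(W)$ is supported on the window

$$
S_e=S_{i,j}=\{(a+si,\,b+sj,\,c): a\in[f_1],\ b\in[f_2],\ c\in[d_0]\}.
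$$

**Definition 1 (Linear Regions).** A *region* of a finite family of affine functions $(z_e)_{e\in E}$ is a non-empty set of the form $\{X:\sigma_ez_e(X)>0\text{ for all }e\}$, where $\sigma\in\{1,-1\}^E$. As in Xiong et al. (2020), $R_{\mathcal N,\theta}$ is the number of regions of the pre-activations, and $R_{\mathcal N}=\max_\theta R_{\mathcal N,\theta}$.

**Definition 2 (Free and Matchable Sets).** A set $T\subseteq E$ is *free* if the vectors $\alpha_e(W)$, $e\in T$, are linearly independent for some $W$. The number of free sets, including the empty set, is $\Phi_{\mathcal N}$. A *matching* of $T$ is an injective map $\pi$ on $T$ with $\pi(e)\in S_e$ for all $e$. The set $T$ is *matchable* if it has a matching.

Throughout, $\mu$ is any distribution of $\theta$ with a Lebesgue density, and "almost every" refers to Lebesgue measure.

**Remark 1.** A non-zero real polynomial is non-zero almost everywhere. Applying this to a maximal minor shows that the rows of a free set are independent for almost every $W$.

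## 3. The Number of Linear Regions for One-Layer CNNs

### 3.1 Exact Formulas

Define

$$
K_{\mathcal N}=\Big\{t\in\mathbb Z_{\ge0}^{I}:\ \sum_{(i,j)\in J}t_{i,j}\le\#\bigcup_{(i,j)\in J}S_{i,j}\ \text{ for all }J\subseteq I\Big\},
\qquad
F_{\mathcal N}=\sum_{t\in K_{\mathcal N}}\ \prod_{(i,j)\in I}\binom d{t_{i,j}} .
$$

Theorem 2 of Xiong et al. (2020) asserts that every one-layer CNN satisfies

$$
R_{\mathcal N}=\mathbb E_{\theta\sim\mu}[R_{\mathcal N,\theta}]=F_{\mathcal N}. \tag{1}
$$

This fails because convolutions commute.

**Example 1 (Counterexample).** Take a $3\times3\times1$ input, stride 1, and two $2\times2\times1$ filters $U=W^0$ and $V=W^1$. Any one, two, three or four windows cover at least 4, 6, 8 or 9 inputs, respectively. Hence $\{0,1,2\}^I\subseteq K_{\mathcal N}$, and $F_{\mathcal N}=(1+2+1)^4=256$. So (1) says that all $2^8$ sign patterns occur.

However, for all $\theta$ and $X$,

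$$
\sum_{i,j}V_{i,j}\,z_{i,j,0}-\sum_{i,j}U_{i,j}\,z_{i,j,1}
=B_0\sum_{i,j}V_{i,j}-B_1\sum_{i,j}U_{i,j}, \tag{2}
$$

since both sums on the left have linear part $\sum_{a,b,i,j}U_{a,b}V_{i,j}X_{a+i,b+j}$.

If $U=V=0$, there is at most one region. Otherwise, choose a pattern $\sigma$ that agrees in sign with every non-zero coefficient on the left of (2). That side is positive wherever $\sigma$ occurs and negative wherever $-\sigma$ occurs. The right side does not depend on $X$, so one of these two patterns is missing. Therefore $R_{\mathcal N,\theta}\le255$ for every $\theta$, and neither the maximum nor the expectation equals $F_{\mathcal N}$.

The corrected statement is the following.

**Theorem 1.** *For every one-layer ReLU CNN, $R_{\mathcal N,\theta}=\Phi_{\mathcal N}$ for almost every $\theta$, and*

$$
R_{\mathcal N}=\mathbb E_{\theta\sim\mu}[R_{\mathcal N,\theta}]=\Phi_{\mathcal N}\le F_{\mathcal N}.
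$$

*The last inequality is an equality if and only if every matchable set is free.*

*Outline of the proof.* If no dependent family of hyperplanes has a common point, there are as many regions as independent sets. Rescaling the input turns the shared bias $B_k$ into $\lambda^{si}\nu^{sj}B_k$, a different monomial for each neuron. This shows that the hypothesis holds almost everywhere. Regions survive small perturbations, so the almost-everywhere value is the maximum. Finally, $F_{\mathcal N}$ counts the matchable sets.

**Example 2.** The true value in Example 1 is 255. Identify arrays with polynomials in $x,y$, and take the coprime filters $U=1+x+y+2xy$ and $V=1+x+y+3xy$. A relation among the eight rows has the form $AU+A'V=0$, where $A,A'$ have degree at most 1 in each variable. Then $(A,A')$ is a scalar multiple of $(V,-U)$, whose eight coefficients are all non-zero. So every proper subset of $E$ is free, and $\Phi_{\mathcal N}=255$.

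We next ask when (1) is true. Say that the windows *overlap in direction $l$* if $m_l\ge2$ and $f_l>s$.

**Theorem 2.**

*(i) Formula (1) holds if the windows overlap in at most one direction. In particular, it holds for all one-dimensional convolutions, with any stride and any numbers of channels and filters.*

*(ii) Formula (1) holds if $d\le s^2d_0$.*

*(iii) Suppose that $d>s^2d_0$, and that $f_l>s$ and $m_l>sd_0(f_l-s)$ for $l=1,2$. Then $R_{\mathcal N}<F_{\mathcal N}$.*

Thus, when $m_l>sd_0(f_l-s)$ for $l=1,2$, cases (i) and (ii) are the only ones in which (1) holds.

**Example 3.** For $3\times3\times3$ filters with stride 1 on a colour image of size at least $9\times9$, formula (1) holds if and only if $d\le3$. The one-layer experiment of Xiong et al. (2020, Table 1) uses a $1\times3\times1$ input. It falls under (i), which explains its agreement with (1).

### 3.2 Asymptotic Analysis

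Xiong et al. (2020, Theorem 3) deduced the growth rate of $R_{\mathcal N}$ from (1). That conclusion remains true, and (1) also gives the right leading coefficient.

**Theorem 3.** *Fix all dimensions except $d$, and let $n=\#\bigcup_{(i,j)\in I}S_{i,j}$. As $d\to\infty$,*

$$
R_{\mathcal N}=C\,d^{\,n}+O(d^{\,n-1}),
\qquad
C=\sum_{t\in K_{\mathcal N},\ \sum t_{i,j}=n}\ \prod_{(i,j)\in I}\frac1{t_{i,j}!}>0 .
$$

## 4. Comparison of Shared and Unshared Layers

The *locally connected* version of $\mathcal N$ has the same neurons and windows, but each neuron has its own weights and its own bias.

**Theorem 4.** *For every $\mathcal N$, the locally connected version has at most $F_{\mathcal N}$ regions, and exactly $F_{\mathcal N}$ for almost all parameters. Hence it satisfies (1).*

This locates the gap in the published proof. Lemmas 6 and 7 of its supplement show that degeneracies have measure zero when the normals and offsets of different hyperplanes vary separately. Convolutional parameters form a linear subspace of that larger parameter space, and this subspace can lie inside the exceptional set. The same gap is present in the one-dimensional case, where Theorem 2(i) supplies the missing argument.

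The published proof goes through an extension of Zaslavsky's bound to families of subspaces, an alternating-sum formula over central subarrangements, and three measure-zero lemmas. By counting sets of neurons instead of vectors $t$, we need neither the subspace induction nor the alternating sum. Beyond linear algebra, our proofs use only Fubini's theorem and the fact about polynomials in Remark 1.

## 5. Conclusion and Future Work

The maximal and expected numbers of regions of a one-layer CNN agree, and both count the free sets. The published formula counts the matchable sets, which can be more numerous. Three questions remain.

(1) Theorem 2 does not decide (1) when the windows overlap in both directions, $d>s^2d_0$, and $m_l\le sd_0(f_l-s)$ for some $l$. Theorem 1 reduces each such case to finitely many rank computations.

(2) We have no closed form for $\Phi_{\mathcal N}$ in general. For $s=d_0=1$, the largest size of a free set is the dimension of a bigraded piece of an ideal generated by $d$ generic forms on $\mathbb P^1\times\mathbb P^1$. These dimensions are the subject of a conjecture of Fröberg and Lundqvist (2017, Conjecture 8).

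(3) The multi-layer bounds of Xiong et al. (2020, Theorem 5) contain one-layer maxima as factors. One may still substitute $F$ for that factor in the upper bound. In the lower bound, the substitution is justified only where (1) holds. It would be interesting to measure the cost of sharing in deeper networks.

---

# Supplementary Material

## A. Preliminary on Hyperplane Arrangements

Let $(z_e)_{e\in E}$ be a finite family of affine functions on a finite-dimensional real affine space. Call $T\subseteq E$ *independent* if the linear parts of the $z_e$, $e\in T$, are linearly independent. The following count is classical (Zaslavsky, 1975). We prove it by the usual deletion and restriction (Stanley, 2004).

**Proposition 1.** *If every subfamily with a common zero is independent, then the number of regions equals the number of independent sets.*

*Proof.* We use induction on $\#E$. Both numbers are 1 when $E$ is empty. Otherwise pick $e\in E$. If $z_e$ is constant, it is non-zero by hypothesis, and deleting it changes neither number.

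If $z_e$ is not constant, let $H=\{z_e=0\}$. Consider the family indexed by $E\setminus\{e\}$ and its restriction to $H$. A region of the former is open and convex. So $z_e$ takes both signs on it if it meets $H$, and one sign if it does not. Hence the number of regions for $E$ is the sum of the numbers for these two smaller families.

A set $T\subseteq E\setminus\{e\}$ is independent on $H$ exactly when $T\cup\{e\}$ is independent. So the number of independent sets obeys the same recursion, and both smaller families inherit the hypothesis. ∎

## B. Proofs of Results for One-Layer CNNs

### B.1 The Corrected Theorem

The first lemma shows that sharing the biases loses no regions.

**Lemma 1.** *If $T$ is not free, then for almost every $\theta$ the functions $z_e(\cdot\,;\theta)$, $e\in T$, have no common zero.*

*Proof.* Let $Z$ be the set of $\theta$ for which a common zero exists. It is a Borel set, since it is defined by an equality of ranks. For $\lambda,\nu>0$, put

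$$
\widetilde W^k_{a,b,c}=\lambda^a\nu^b\,W^k_{a,b,c},
\qquad
\widetilde X_{u,v,c}=\lambda^u\nu^v\,X_{u,v,c}.
$$

Then

$$
\lambda^{si}\nu^{sj}\,z_{i,j,k}(X;\widetilde W,B)=\langle\alpha_{i,j,k}(W),\widetilde X\rangle+\lambda^{si}\nu^{sj}B_k . \tag{3}
$$

Fix $W$. Since $T$ is not free, there is a non-trivial relation $\sum_{e\in T}\omega_e\alpha_e(W)=0$. If $(\widetilde W,B)\in Z$, then evaluating (3) at a common zero gives

$$
\sum_{(i,j,k)\in T}\omega_{i,j,k}\,\lambda^{si}\nu^{sj}B_k=0 .
$$

The monomials are distinct, so the left side is a non-zero polynomial in $(\lambda,\nu,B)$. Thus, for every $W$, we have $(\widetilde W,B)\notin Z$ for almost every $(\lambda,\nu,B)$.

By Fubini's theorem, there is a pair $(\lambda,\nu)$ such that $(\widetilde W,B)\notin Z$ for almost every $(W,B)$. For this pair, $(W,B)\mapsto(\widetilde W,B)$ is an invertible linear map. So $Z$ has measure zero. ∎

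The second lemma identifies what the published formula counts. It rests on the theorem of Hall (1935), for which we include the proof of Rado (1967).

**Lemma 2.** *Let $t_{i,j}$ be the number of neurons of $T$ at position $(i,j)$. Then $T$ is matchable if and only if $t\in K_{\mathcal N}$. Consequently, there are $F_{\mathcal N}$ matchable sets.*

*Proof.* Write $S(A)=\bigcup_{e\in A}S_e$. Neurons at the same position have the same window, so $t\in K_{\mathcal N}$ is equivalent to

$$
\#S(A)\ge\#A\quad\text{for all }A\subseteq T. \tag{4}
$$

A matching clearly implies (4). Conversely, assume (4), and delete elements from the individual sets $S_e$ for as long as (4) is preserved. Suppose that some $S_e$ still has two elements $u\ne u'$. Neither can be deleted, so there are $A,A'\subseteq T\setminus\{e\}$ such that

$$
Q=S(A)\cup(S_e\setminus\{u\}),\qquad Q'=S(A')\cup(S_e\setminus\{u'\})
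$$

satisfy $\#Q\le\#A$ and $\#Q'\le\#A'$. Now $Q\cup Q'=S(A\cup A'\cup\{e\})$ and $Q\cap Q'\supseteq S(A\cap A')$. By (4),

$$
\#A+\#A'\ge\#(Q\cup Q')+\#(Q\cap Q')\ge\#(A\cup A')+1+\#(A\cap A'),
$$

a contradiction. So the remaining sets are distinct singletons, and they give a matching.

Finally, each vector $t$ arises from exactly $\prod\binom d{t_{i,j}}$ sets $T$. ∎

**Proof of Theorem 1.** By Remark 1 and Lemma 1, almost every $\theta$ has two properties: the independent sets are exactly the free sets, and no other set has a common zero. For such $\theta$, Proposition 1 gives $R_{\mathcal N,\theta}=\Phi_{\mathcal N}$. This also gives the expectation.

Now let $\theta_0$ be arbitrary, and choose one point in each of its regions. These finitely many points keep their strict sign patterns for all $\theta$ near $\theta_0$. Some such $\theta$ has exactly $\Phi_{\mathcal N}$ regions, so $R_{\mathcal N,\theta_0}\le\Phi_{\mathcal N}$. Hence $R_{\mathcal N}=\Phi_{\mathcal N}$.

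A free set has a non-zero maximal minor, and any non-zero term in the expansion of that minor is a matching. So every free set is matchable, and Lemma 2 gives the remaining claims. ∎

### B.2 When the Published Formula Holds

By Theorem 1, we must decide whether every matchable set is free. In part (i) we choose filters for which one term dominates a determinant. This device is used for superregular Toeplitz matrices in coding theory by Almeida et al. (2013); see also Gluesing-Luerssen et al. (2006). With Gaussian filters it reduces to the rearrangement inequality.

**Proof of Theorem 2(i).** By symmetry, assume that there is no overlap in direction 1. Then neurons with different $i$ have disjoint windows. By Remark 1, it suffices to treat a matchable set $T$ whose neurons all have the same $i$.

Label the input $(a+si,v,c)$ by the integer $f_1d_0v+d_0a+c$, and the filter entry $(a,b,c)$ by $f_1d_0b+d_0a+c$. Put $h=sf_1d_0$ and $\ell=f_1f_2d_0$. The window $S_{i,j}$ becomes the interval $hj+[\ell]$, and the filter entry $p$ multiplies the input $hj+p$.

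For $0<\tau<1$, choose $W^k_p=\tau^{(p-k/d)^2}$. For $e=(i,j,k)$, put $\rho_e=hj+k/d$. These numbers are distinct, and the entry of $\alpha_e$ at $q\in S_e$ is $\tau^{(q-\rho_e)^2}$.

Let $Q$ be the image of some matching of $T$. The minor with rows $T$ and columns $Q$ equals

$$
\sum_{\text{matchings }\pi:T\to Q}\pm\,\tau^{\operatorname{cost}(\pi)},
\qquad
\operatorname{cost}(\pi)=\sum_{e\in T}(\pi(e)-\rho_e)^2 . \tag{5}
$$

Suppose that $\rho_e<\rho_{e'}$ but $\pi(e)>\pi(e')$, where $e'=(i,j',k')$. Then

$$
hj\le hj'\le\pi(e')<\pi(e)<hj+\ell\le hj'+\ell .
$$

So exchanging the two values gives another matching, whose cost is smaller by $2(\rho_{e'}-\rho_e)(\pi(e)-\pi(e'))>0$. Hence a matching of least cost is increasing in $\rho_e$, and is therefore unique. Its term dominates (5) as $\tau\to0$, so $T$ is free. ∎

**Proof of Theorem 2(ii).** By (i), we may assume $f_1,f_2>s$. Let the filters be the indicators of $d$ distinct elements of $[s]\times[s]\times[d_0]$. Then all the $\alpha_e$ are distinct coordinate vectors, so every set is free. ∎

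Identity (2) is the Koszul relation $VU-UV=0$ of commutative algebra. Part (iii) extends it using Cramer's rule and the polyphase decomposition from signal processing.

**Proof of Theorem 2(iii).** Put $r=s^2d_0$ and $D_l=sd_0(f_l-s)\ge1$. By hypothesis,

$$
T=[D_1+1]\times[D_2+1]\times[r+1]
$$

is a subset of $E$. We show that it is matchable but not free.

*$T$ is matchable.* Let $\kappa=s+1/(2sd_0)$. Take $w$ distinct translates of $[f_l]$ by multiples of $s$, where $1\le w\le D_l+1$. They cover at least $ws+(f_l-s)$ points. This is at least $\kappa w$, because $w\le2D_l$.

Let $J\subseteq[D_1+1]\times[D_2+1]$. Applying this bound for each fixed $i$ shows that

$$
J'=\{(i,\,b+sj):(i,j)\in J,\ b\in[f_2]\}
$$

has at least $\kappa\,\#J$ elements. Applying it again for each fixed second coordinate of $J'$ gives

$$
\#\bigcup_{(i,j)\in J}S_{i,j}\ \ge\ d_0\kappa^2\,\#J\ \ge\ (r+1)\,\#J .
$$

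By Lemma 2, $T$ is matchable.

*$T$ is not free.* Encode an input array $Y$ by the row of $r$ polynomials

$$
\sum_{p,q}Y_{a+sp,\,b+sq,\,c}\,x^py^q,\qquad (a,b,c)\in[s]\times[s]\times[d_0].
$$

This encoding is linear and injective. If $P_k$ encodes $\alpha_{0,0,k}$, then $x^iy^jP_k$ encodes $\alpha_{i,j,k}$.

Let $P$ be the $(r+1)\times r$ matrix with rows $P_0,\dots,P_r$. Let $A_k$ be $(-1)^k$ times the determinant of $P$ with row $k$ removed. Expanding a determinant with a repeated column gives

$$
\sum_{k=0}^{r}A_kP_k=0 . \tag{6}
$$

Column $(a,b,c)$ of $P$ has $x$-degree at most $\lfloor(f_1-1-a)/s\rfloor$. These bounds sum to $f_1-s$ over $a\in[s]$, and so to $D_1$ over all columns. Hence $\deg_xA_k\le D_1$, and likewise $\deg_yA_k\le D_2$. So (6) is a linear relation among the $\alpha_e$, $e\in T$, whose coefficients are those of the $A_k$.

If the first $r$ filters are chosen as in (ii), then $A_r=\pm1$. Thus the constant term of $A_r$ is a non-zero polynomial in $W$, and the relation is non-trivial for almost every $W$. By Remark 1, $T$ is not free. ∎

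### B.3 Asymptotics and Unshared Layers

**Proof of Theorem 3.** Suppose that $T$ has a matching $\pi$ and uses each filter at most once. Choose the filter of each $e\in T$ so that $\alpha_e$ is the coordinate vector at $\pi(e)$. This shows that $T$ is free.

Every other matchable set has at most $n$ elements and repeats a filter, so it uses at most $n-1$ filters. There are $O(d^{\,n-1})$ such sets. Therefore

$$
R_{\mathcal N}=F_{\mathcal N}+O(d^{\,n-1})=C\,d^{\,n}+O(d^{\,n-1}).
$$

To see that $C>0$, assign each of the $n$ inputs to one window containing it, and let $t_{i,j}$ count those assigned to $S_{i,j}$. Then $t\in K_{\mathcal N}$ and $\sum t_{i,j}=n$. ∎

**Proof of Theorem 4.** Define free sets as before, now with unshared weights. Every matchable set is free, since we may take $\alpha_e$ to be the coordinate vector at $\pi(e)$.

Lemma 1 holds without rescaling. For fixed weights with a non-trivial relation $\sum\omega_e\alpha_e=0$, a common zero forces $\sum\omega_eB_e=0$, which fails for almost all biases. The proof of Theorem 1 now applies unchanged and gives the count $F_{\mathcal N}$. ∎
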